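# The Cost of Independent Components – A Sharp Bit Bound for Weighted Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

BagMinHash computes signatures whose $m$ components are independent and match with probability equal to the weighted Jaccard similarity. We determine how many bits of an ideal hash function an algorithm with these two properties must read. For normalized weights $p_1,\dots,p_n$, let $\Phi=\sum_j p_j\ln^2\min(1/p_j,m)$. For every choice of weights, the optimal expected number of bits, for worst-case elements carrying these weights, is

$$\frac{m\,\Phi}{2\ln 2}\pm O\big(n+m+m\sqrt\Phi\,\ln(2+\Phi)\big).$$

The leading term is therefore a second moment of the self-information, and the entropy does not determine it. The lower bound allows adaptive hash queries with arbitrary keys and unlimited computation. It requires a universe that is polynomially large in $m$, $n$, and the algorithm's cost on inputs with at most two elements. A single algorithm attains the bound for all real weights, with no dependence on their scale or on a discretization.

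## 1 Introduction

Large collections of documents or images are often compared through short signatures. An object is described as a bag, which is a nonnegative weight function with finite nonempty support on a universe $D$. The weighted Jaccard similarity of bags $A$ and $B$ is

$$J(A,B)=\frac{\sum_{d}\min(w_A(d),w_B(d))}{\sum_{d}\max(w_A(d),w_B(d))}.$$

Minwise hashing [4] assigns to each bag a signature $(h_1,\dots,h_m)$ whose components match with probability $J$. If the components are independent, the fraction of matches estimates $J$ with variance $J(1-J)/m$.

The randomness comes from a hash function. Ertl's implementation of BagMinHash [10] treats hash bits as a scarce resource and chooses its samplers to consume few of them. We ask how far such savings can go when the whole algorithm may be redesigned.

### 1.1 Fast Weighted Minwise Hashing

For a bag with $n$ elements, improved consistent weighted sampling takes time $O(mn)$ [13]. Fast similarity sketching takes time $O(n+m\log m)$ for unweighted sets, but gives up independence [9].

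BagMinHash keeps independence. It takes time $O(n+m\log^2m)$ for sets. For $L$ discrete weight values it takes time $O(n\log L\log\log L)$ plus a term independent of $n$. ProbMinHash [11] carries the approach over to a scale-invariant similarity. DartMinHash [8] handles real weights with sum $W$ in time $O(m\log m+n\log(W+1/W))$. These analyses charge one unit for each random number.

### 1.2 Random Bits

Knuth and Yao [14] showed that the optimal expected number of bits for sampling a distribution is its entropy, up to two bits. A signature component is essentially a sample from the normalized weights, but it must also be consistent with the samples of all other bags.

Lower bounds for minwise hashing concern the size of permutation families [5] or the required degree of independence [7]. They do not bound the number of bits read on one input. A related communication problem is the coordinatewise OR of $n$ vectors of length $m$, which costs $\Theta(m\log n)$ bits on a shared blackboard [15]. Our bound for sets is larger by a logarithmic factor. We know of no published bound of this order for minwise hashing, or of one that identifies the leading constant.

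### 1.3 Consequences

The table gives leading terms in bits per component, for $n\to\infty$, any $m\ge n$, and a universe as large as Theorem 2 requires.

| Weights | Sampling alone [14] | Independent signature components |
|---|---|---|
| all equal | $\ln n/\ln2$ | $\ln^2n/(2\ln2)$ |
| half on one element, the rest equal | $\ln n/(2\ln2)$ | $\ln^2n/(4\ln2)$ |
| Zipf, $w_j=1/j$ | $\ln n/(2\ln2)$ | $\ln^2n/(6\ln2)$ |

The last two rows have asymptotically equal entropy but different costs. Dividing our lower bound by the output length of a hash function also bounds the number of its evaluations.

## 2 Preliminaries

The constant has a simple explanation. Let the elements throw points at the $m$ components in rounds, with $m$ points per round on average. After $t$ rounds a fraction $e^{-t}$ of the components is still empty. An element of relative weight $p\ge1/m$ has about one point per round in each group of $1/p$ components. Separating this point from the empty components of its group takes about $\log_2(e^{-t}/p)$ bits. Summing over $t\le\ln(1/p)$ gives $\ln^2(1/p)/(2\ln2)$.

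Section 3 turns this into an algorithm, and Section 4 shows that no other use of hash bits improves the leading term.

### 2.1 Hashing Model

The universe $D$ is finite or countable. An ideal hash function $R$ assigns an independent fair bit to every finite string, called a key. A *scheme* receives a bag, reads bits of $R$ adaptively, halts almost surely, and outputs $m$ labels. It has no other randomness, and computation is free. We require:

- **(S1)** $\mathbb P(h_i(A)=h_i(B))=J(A,B)$ for all $i,A,B$.
- **(S2)** The $m$ families of events $(\{h_i(A)=h_i(B)\})_{A,B}$, for $i=1,\dots,m$, are independent.

BagMinHash satisfies both conditions for weights from its discretization. The *cost* of a bag is the expected number of distinct keys read.

### 2.2 Main Bounds

For a bag with $n$ elements and total weight $W$, put $p_d=w(d)/W$ and

$$\ell_d=\ln\min(1/p_d,m),\quad H=\sum_dp_d\ell_d,\quad \Phi=\sum_dp_d\ell_d^2,\quad \Psi=1+H\ln(2+\Phi).$$

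Since $H\le\sqrt\Phi$, we have $\Psi=o(\Phi)$ as $\Phi\to\infty$. For $H>0$, Jensen's inequality gives

$$\sum_dp_d\ell_d\ln(2+\ell_d)\le H\ln(2+\Phi/H)\le\Psi.\tag{1}$$

All implied constants below are absolute.

**Theorem 1.** For every $m$ there is a scheme for arbitrary real weights in which every bag has cost at most $m\Phi/(2\ln2)+O(n+m\Psi)$.

**Theorem 2.** There is a constant $c$ with the following property. Fix $m$ and positive weights $w_1,\dots,w_n$, where $n\ge2$. Consider any scheme for the bags whose nonzero weights are among these values. Suppose that such bags with at most two elements cost at most $C_2$, where $1\le C_2<\infty$, and that $|D|\ge(2mnC_2)^c$. Then:

**(a)** Some bag with weights $w_1,\dots,w_n$ has cost at least $m\Phi/(2\ln2)-O(n+m\Psi)$.

**(b)** If all weights are equal, some such bag has cost at least $n/20$.

The scheme of Theorem 1 has $C_2=O(m)$.

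For unweighted sets in such universes, the optimal cost is thus $\Theta(n+m\ln^2\min(n,m))$ once $\min(n,m)$ exceeds a constant. If $\min(n,m)\to\infty$ and $n=o(m\ln^2m)$, it is

$$(1+o(1))\,\frac{m\ln^2\min(n,m)}{2\ln2}.$$

### 2.3 Random Numbers

Every countable distribution has a sampling tree with at most one leaf per outcome at each depth [14]. Suppose the outcomes have a prefix code. By Kraft's inequality, the sampler exceeds the code length of its output by more than $j$ bits with probability at most $2^{-j}$. In particular, the number of bits used for a Poisson(1) variable has bounded second moment.

Uniform real numbers are revealed one binary digit at a time. Comparing such a number with $q$ fixed thresholds takes more than $j$ bits with probability at most $q2^{-j}$.

## 3 An Optimal Algorithm

As in [8, 10], we define the signature through Poisson processes. Each element $d$ has an independent unit-intensity process of points $(x,s,y)\in(0,\infty)^2\times(0,1]$. We call $s$ the time and $y$ the position of the point. A point is *relevant* if $x\le w(d)$. Strip $i$ consists of the positions in $((i-1)/m,i/m]$.

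Component $h_i$ is the name of the earliest relevant point in strip $i$. Two bags match exactly when the earliest point relevant to either is relevant to both. This has probability $J$, which proves (S1). The strips are disjoint, which proves (S2).

### 3.1 Cells and Blocks

We use a dyadic subdivision similar to that of DartMinHash. For $u,v\in\mathbb Z$, cell $(u,v)$ consists of the points with $x\in(2^u,2^{u+1}]$ and $s\in(2^{-v},2^{1-v}]$. Its volume is $2^{u-v}$.

- If $u\ge v$, the cell is *dense*. It is cut along $y$ into $2^{u-v}$ *blocks* of volume one, each with its own Poisson(1) count.
- If $u<v$, the cell is *sparse* and forms a single block.

A point is named by its element, its block, and its index in the block. Its coordinates within the block are independent uniform numbers. All these variables use separate keys, which do not depend on the bag.

### 3.2 Access to Sparse Cells

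Infinitely many sparse cells can contain relevant early points, so we cannot inspect them one by one. Regard a point of sparse cell $(u,v)$ as a *customer* who is present at the integers $z$ with $u\le z<v$. At each integer a Poisson(1) number of customers arrives. Each customer present stays for another step with probability $1/2$.

The following lemma is an explicit instance of the renewal approach to finitary coding of Angel and Spinka [2].

**Lemma 3.** The counts of the sparse cells can be generated with their correct joint law so that, for every $z$, the customers present at $z$ can be listed using a number of bits with second moment $O(1)$.

*Proof.* Let $Q_z$ be the number of customers present, and let $\varepsilon=1/32$. Start with $Q_0=0$ and a *mark* at $0$. Let $U_g$ be the event that none of $1,\dots,g$ is marked. If $U_{g-1}$ holds and $Q_g=0$, mark $g$ with probability $\varepsilon/\mathbb P(Q_g=0\mid U_{g-1})$.

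We show by induction that this is a probability and that $\mathbb E[Q_g\mid U_g]\le3$. By Jensen's inequality,

$$\mathbb P(Q_g=0\mid U_{g-1})=e^{-1}\,\mathbb E[2^{-Q_{g-1}}\mid U_{g-1}]\ge\frac1{8e}>\varepsilon.$$

Hence $\mathbb P(U_g\mid U_{g-1})=1-\varepsilon$, and $\mathbb E[Q_g\mid U_g]\le(3/2+1)/(1-\varepsilon)\le3$.

Restart the rule after every mark. The marks then form a Bernoulli($\varepsilon$) sequence. No customer is present at a mark, so the segments between marks, with their customers, are independent and identically distributed.

We now generate these objects in the opposite order. Mark each integer independently, using five hash bits. Fill each gap from the law of a segment conditioned on its length, using keys that name the element and the left mark.

If a mark is forced at $z_0$, the cells with $u>z_0$ have the correct joint law. Forcing it affects cells with $u>z_1$ only if $(z_0,z_1]$ contains no mark. Letting $z_0\to-\infty$ proves correctness.

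To answer a query at $z$, find the neighboring marks and sample their segment. A segment of length $g$ with $\Xi$ customers has a unary prefix code of length $O(g(1+\Xi))$. The segment containing $z$ is length-biased, so by Section 2.3 it suffices that $\mathbb E[g^3(1+\Xi)^2]$ is finite for an ordinary segment. Here $g$ is geometric, and $\Xi$ is the sum of the first $g$ terms of an independent Poisson(1) sequence. Applying Cauchy–Schwarz for each value of $g$ gives a convergent series. ∎

The cells meeting $\{x\le w,\ s\le\tau\}$ are those with $u\le u_0$ and $v\ge v_0$, for integers satisfying $2^{u_0-v_0}<w\tau$. A customer from such a cell is present at $\min(u_0,v-1)$, which lies between $\min(u_0,v_0-1)$ and $u_0$. All these customers are therefore found with at most

$$2+\log_2^+(w\tau)\tag{2}$$

queries, where $\log^+=\max(0,\log)$.

### 3.3 Point Generation in Rounds

Put $\Delta=m/W$. Bits that have been read are remembered.

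> **Algorithm 1.** Initially all strips are open. For $t=1,2,\dots$, while an open strip remains:
>
> 1. For each element $d$, consider the blocks that meet both an open strip and the region $x\le w(d)$, $(t-1)\Delta<s\le t\Delta$. Obtain their counts, using Lemma 3 for sparse cells.
> 2. Use comparisons to select the points of these blocks that lie in this region.
> 3. For each selected point, read position bits until the remaining interval meets no open strip or lies within one strip.
> 4. In each open strip that received points, find the earliest by comparisons, output its name, and close the strip.

A given strip is open at the start of round $t$ with probability $e^{1-t}$. The set of open strips is independent of the points whose times belong to that round.

### 3.4 Cost Analysis

We now prove Theorem 1. Fix an element with parameters $w,p,\ell$. Let $k=mp=w\Delta$ be its expected number of relevant points per round, and let $t_0=\lfloor\ell\rfloor+1$. Note that $m=\max(k,1)e^\ell$.

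**Position bits.** Consider the dyadic interval of length $b$ containing a uniform position. It crosses a strip boundary with probability at most $\min(1,mb)$, and it meets at most $mb+2$ strips. Step 3 therefore continues at this length with probability at most $3mb\,e^{1-t}$.

For a relevant point of round $t$, write $x=wU$ and $s=(t-1+U')\Delta$, with $U,U'$ independent and uniform. The position interval of its block has length at most $\min(1,4/(xs))\le4e^\ell/(mUU')$. Given $U$ and $U'$, the expected number of position bits is thus at most

$$\sum_{j\ge0}\min(1,\zeta2^{-j})\le\min\big(3+\log_2^+\zeta,\ 4\sqrt\zeta\big),\qquad \zeta=\frac{33\,e^{\ell-t}}{UU'}.$$

Use the first bound for $t\le t_0$ and the second afterwards. Both $\log(1/(UU'))$ and $(UU')^{-1/2}$ have finite mean, and $\sum_{t\ge1}(\ell-t)_+\le\ell^2/2$. The total is at most

$$\frac{k\ell^2}{2\ln2}+O(kt_0).\tag{3}$$

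**Steps 1 and 2 for $t\le t_0$.** The cells involved have total volume at most $4kt_0$. By (2), their counts cost $O(1+kt_0)$. Each point is compared with one weight and at most $t_0$ times, which costs $O(\ln(2t_0))$. The total is $O(1+kt_0\ln(2t_0))$.

**Steps 1 and 2 for $t>t_0$.** The round meets at most two values of $v$. For each of them, the dense cells involved have $2^j$ blocks for distinct $j$ with $2^j<kt$. Such a block meets an open strip with probability at most $(m2^{-j}+2)e^{1-t}$. The bits for its count and comparisons have bounded second moment.

Sparse cells are inspected only if some strip is open, which has probability at most $me^{1-t}$. Each query, together with the comparisons for its Poisson(2) many customers, also has bounded second moment. By Cauchy–Schwarz, the cost of the round is at most a constant times

$$e^{-t/2}\Big(\sum_{1\le 2^j<kt}2^j\sqrt{m2^{-j}+2}+\big(2+\log_2^+(kt)\big)\sqrt m\Big)=O\big((1+kt)e^{(\ell-t)/2}\big).$$

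These costs sum to $O(1+kt_0)$.

**Step 4.** Over all elements, round $t$ has $me^{1-t}/2$ pairs of relevant points in a common open strip on average. Their times $s,s'$ are independent and uniform in an interval of length $\Delta$. If their cells have different $v$, no bits are needed. Otherwise $1+\log_2(t\Delta/|s-s'|)$ bits of each suffice, which is $O(1+\ln t)$ on average. The sum over all rounds is $O(m)$.

Summing over the elements, (3) gives the leading term $m\Phi/(2\ln2)$. By (1), everything else is $O(n+m\Psi)$. ∎

## 4 Lower Bound

An arbitrary scheme need not use Poisson processes or associate keys with elements. We first recover both kinds of structure from (S1) and (S2). We then show that the bits read for one element carry little information about which components the other elements leave open.

Entropy $\operatorname{Ent}$ and mutual information $I$ are measured in nats. We repeatedly use that $\sum_kI(F;V_k)\le I(F;(V_k)_k)$ for independent $V_k$.

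Put $p_j=w_j/W$, $r=\max_jp_j$, $T=\lceil\ln m\rceil+2$, and $\alpha=(100mn)^{-2}$. Choose disjoint pools $D_0,\dots,D_n\subseteq D$, where $|D_0|=M$ and the others have size $M'$. Elements of $D_j$ with $j\ge1$ always have weight $w_j$, and those of $D_0$ have weight $rW$. Subsets $S$ of the pools thus represent bags. We write $p(S)$ for their weight divided by $W$.

The parameters $M,K,N,M'$ below are chosen in this order. Each is polynomial in $m$, $n$, and $C_2$, which gives the condition on $|D|$.

Let $A=\{a_1,\dots,a_n\}$ with independent uniform $a_j\in D_j$, and let $C$ be its average cost. We prove both parts of Theorem 2 for $C$, and may assume $C\le1/\alpha$.

### 4.1 From Signatures to Orders

The first step adapts the completeness argument of Broder and Mitzenmacher [6].

**Lemma 4.** There are independent random orders $<_1,\dots,<_m$ on the pools such that, almost surely, the first element of $S$ under $<_i$ is the unique $a\in S$ with $h_i(S)=h_i(\{a\})$. This *winner* lies in $S'\subseteq S$ with probability $p(S')/p(S)$.

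*Proof.* Disjoint bags almost surely do not match. For any partition of $S$, the probabilities that $S$ matches the parts sum to one. So $S$ matches exactly one part, and the winner is well defined.

If the winner $a$ lies in $S'\subsetneq S$, then $S$ cannot match $S\setminus S'$, which is disjoint from $\{a\}$. Hence $S$ matches $S'$, and $a$ also wins $S'$. Repeatedly removing the winner from the union of the pools therefore gives the required order. The probabilities follow from (S1), and independence from (S2). ∎

### 4.2 Scores and Tests

For $a\notin D_0$, let $\rho_i(a)$ count the elements of $D_0$ that precede $a$ under $<_i$. We compare with the *ideal order*, which sorts independent exponential variables with rates $p(\{a\})$.

For $S$ disjoint from $D_0$, Lemma 4 gives

$$\mathbb E\binom{M-\min_{a\in S}\rho_i(a)}{q}=\binom Mq\frac{p(S)}{p(S)+qr},\qquad 0\le q\le M.$$

These moments determine the law of the minimum. For fixed $s$, all intersections of the events $\{\rho_i(a)\ge s\}$ therefore have their ideal probabilities, and so the indicators have their ideal joint law.

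We may thus adjoin a variable $E_s$, distributed as the $s$-th smallest of $M$ exponentials of rate $r$, with the following property:

> (∗) Given $E_s$, the events $\{\rho_i(a)\ge s\}$ for $a\in D_j$ are independent, each with probability $e^{-p_jE_s}$.

The law of $E_s$ is that of a sum of independent exponentials with means $1/(r(M-q))$, for $0\le q<s$. Take $M\ge e^T$. For $t=1,\dots,T$, let $s_t$ be the least $s$ with $\mathbb EE_s\ge t$.

Minimality gives $M-s_t+2\ge Me^{-T}$. Every summand of $E_{s_t}$ therefore has mean at most $\beta=2ne^T/M$, and $\mathbb E|E_{s_t}-t|\le\beta+\sqrt{\beta(T+\beta)}$. Choose $M$ so that

$$\mathbb E|E_{s_t}-t|\le\frac{\alpha}{4mnT}.\tag{4}$$

The *score* $X_i(a)$ is the number of $t\le T$ with $\rho_i(a)\ge s_t$. Scores are nondecreasing along $<_i$.

The *test* of $a$ runs the scheme on $\{a\}$ and on $\{a,b\}$ for all $b\in D_0$. It reports $h_i(\{a\})$ and $X_i(a)$ for all $i$. It is aborted if it needs more than $K=\lceil2n(M+1)C_2/\alpha\rceil$ bits, and then reports no labels and the scores $T$. By Markov's inequality, some test of $a_1,\dots,a_n$ is aborted with probability at most $\alpha/2$.

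Write $X_{ji}$ for the score reported for $a_j$. Almost surely,

$$\text{the test of }a_k\text{ reports the label }h_i(A)\text{ in component }i\ \Longrightarrow\ X_{ki}\le X_{ji}\text{ for all }j.\tag{5}$$

Next we expose the keys that many tests share, following the heavy-query method for random oracles [3, 12]. Draw $N=\lceil4n^2K/\alpha^8\rceil$ auxiliary bags independently, distributed like $A$, and test all their elements. Let $G$ be the set of keys read. Let $\Gamma$ consist of the auxiliary bags, $A$, $G$, and the bits at $G$.

For fixed $R$, let $\pi_j(\kappa)$ be the fraction of $D_j$ whose tests read key $\kappa$. For $j\ne k$, the probability that the tests of $a_j$ and $a_k$ both read $\kappa$ while $\kappa\notin G$ is at most

$$\pi_j(\kappa)\pi_k(\kappa)(1-\pi_k(\kappa))^N\le\pi_j(\kappa)/N.$$

Also $\sum_\kappa\pi_j(\kappa)\le K$. Call it an *overlap* if two tests of elements of $A$ share a key outside $G$. Then

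$$\eta:=\mathbb P(\text{overlap})\le n^2K/N\le\alpha^8/4.\tag{6}$$

**Lemma 5.** For a polynomially large $M'$, there is an array $X^*$, independent of $\Gamma$, with independent entries in $\{0,\dots,T\}$ satisfying $\mathbb P(X^*_{ji}\ge t)=e^{-p_jt}$ for $t=0,\dots,T$. With probability at least $1-\alpha$, no test of an element of $A$ is aborted and $X=X^*$.

*Proof.* Expose the true scores $X_i(a_j)$ in lexicographic order of $(j,i)$. Consider one entry. Fix the auxiliary bags and all $a_k$ with $k\ne j$.

Let $F$ consist of the auxiliary test transcripts and all scores of $a_1,\dots,a_{j-1}$. Then $\operatorname{Ent}(F)\le H_0:=NnK+mnT$. Let $O=(<_1,\dots,<_{i-1})$.

Fix $t$, and write $V_a=\mathbf 1\{X_i(a)\ge t\}$ for $a\in D_j$. Adjoin $E=E_{s_t}$ using only $(V_a)_a$ and fresh randomness. By (∗) and the independence of the orders, the $V_a$ are independent given $(E,O)$. Thus

$$\sum_{a\in D_j}I(V_a;F\mid E,O)\le H_0.$$

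Pinsker's inequality bounds the average over $a$ of $\mathbb E|\mathbb P(V_a=1\mid F,E,O)-e^{-p_jE}|$ by $\sqrt{H_0/M'}$. Choose $M'$ so that this is at most $\alpha/(4mnT)$.

Given $a_j=a$, both $\Gamma$ and the earlier entries are functions of $(F,O)$. By Jensen's inequality and (4),

$$\mathbb E\,\big|\mathbb P(X_i(a_j)\ge t\mid\Gamma,\text{ earlier entries})-e^{-p_jt}\big|\le\frac{\alpha}{2mnT}.$$

Sum over $t$, $j$, and $i$. The law of the true scores given $\Gamma$ is then within expected total variation distance $\alpha/2$ of the required product law. Take a maximal coupling given $\Gamma$, and add the probability of an abort. ∎

Put $Y^*_{ji}=\min_{k\ne j}X^*_{ki}$, so that $\mathbb P(Y^*_{ji}\ge t)=e^{-(1-p_j)t}$ for $t=0,\dots,T$.

### 4.3 Certified Thresholds

Run the scheme on $A$. Let $\Pi$ be the set of keys it reads outside $G$, and let $\sigma$ consist of $\Gamma$ and this transcript. Given $\sigma$, all unread bits are independent and fair. A transcript with $q$ new bits has probability $2^{-q}$ given $\Gamma$, so

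$$\sum_jI(\sigma;X_j^*)\le I(\sigma;X^*)\le\operatorname{Ent}(\sigma\mid\Gamma)\le C\ln2.\tag{7}$$

We use the following observation.

> (∗∗) Fix finitely many bits, including those at $G$, and let the rest be fair. The joint law of the $n$ test transcripts differs from the product of its marginals, in total variation, by at most the probability of an overlap.

Indeed, every tuple of transcripts without an overlap has the same probability under both laws.

Put $\delta=\alpha^3$. Call $\sigma$ *good* if $\mathbb P(\text{overlap}\mid\sigma)\le\delta^2/4$. By (6), it is bad with probability at most $\alpha^2$.

For good $\sigma$, let $\Pi_j$ contain the keys of $\Pi$ that the test of $a_j$ reads with conditional probability at least $\delta$. For bad $\sigma$, let $\Pi_j=\emptyset$. The sets $\Pi_j$ are disjoint, because a common key would give an overlap probability of at least $\delta^2$ under the product law, contradicting (∗∗). Hence

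$$c_j:=\mathbb E|\Pi_j|\quad\text{satisfies}\quad\sum_jc_j\le C.\tag{8}$$

The choice of the keys in $\Pi_j$ could reveal a great deal about the other elements. We hide it by adding random keys. Only finitely many keys can ever be read by the tests. Let $Z_j$ contain each of them with probability $\gamma_j\in[0,1]$, independently of each other and of everything else.

Let $\mu_j$ be the law of the test of $a_j$ when the bits at $G\cup\Pi_j\cup Z_j$ keep their values and all other bits are redrawn. Define

$$\theta_{ji}=\min\{t:\mu_j(X_{ji}\le t)\ge\alpha\}.$$

Given $\Gamma$, the vector $\theta_j$ depends only on the union $\Pi_j\cup Z_j$ and its bits.

**Lemma 6.** For all $j$ and $i$,

$$\mathbb P(X^*_{ji}<\theta_{ji})\le3\alpha,\qquad \mathbb P(a_j\text{ does not win }A\text{ under }<_i\text{, and }Y^*_{ji}>\theta_{ji})\le4\alpha.$$

*Proof.* Let $\sigma_j$ consist of $\sigma$, $Z_j$, and the bits at $Z_j$. Let $\xi$ be the total variation distance between $\mu_j$ and the law of the test given $\sigma_j$. The two runs can be coupled to agree until a key of $\Pi\setminus\Pi_j$ is read. Hence $\mathbb E[\xi\mid\sigma]\le\delta|\Pi|$ for good $\sigma$, and

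$$\mathbb E\xi\le\delta C+\alpha^2\le2\alpha^2.$$

It follows that $\mathbb P(X_{ji}<\theta_{ji})\le\alpha+2\alpha^2$. Lemma 5 gives the first claim.

For the second claim, condition on $\sigma_j$, which determines $h_i(A)$ and $\theta_{ji}$. Let $\eta'$ be the conditional overlap probability and $\mathbb Q$ the product law in (∗∗). Define two events:

- $\mathcal E$: for some $k\ne j$, the test of $a_k$ reports $h_i(A)$ in component $i$, and $X_{ki}>\theta_{ji}$.
- $\mathcal F$: $X_{ji}\le\theta_{ji}$.

By (5), they almost surely do not occur together. Under $\mathbb Q$ they are independent, so $\mathbb Q(\mathcal E)\mathbb Q(\mathcal F)\le\eta'$. Moreover $\mathbb Q(\mathcal F)\ge\alpha-\xi$. Therefore

$$\alpha\,\mathbb P(\mathcal E\mid\sigma_j)\le\alpha\,\mathbb Q(\mathcal E)+\eta'\le\xi+2\eta'.$$

Averaging gives $\mathbb P(\mathcal E)\le3\alpha$. Outside the exceptional event of Lemma 5, the event in the second claim implies $\mathcal E$. ∎

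### 4.4 Hiding the Keys

The next lemma does not depend on how many keys exist. This makes Theorem 2 hold even when $m$ is arbitrarily large compared with $n$. Part (i) is a standard inequality of Shearer type. Hiding a small set inside a random set is an idea from work on sunflowers [1, 16].

**Lemma 7.** Let $R$ be a finite family of independent fair bits. Let the finite-valued variable $U$ and the index set $S$ depend arbitrarily on $R$, on each other, and on further randomness. Let $Z$ be an independent set that contains each index independently with probability $\gamma>0$. Then

**(i)** $I(Z,R_Z;U)\le\gamma\operatorname{Ent}(U)$,

**(ii)** $I(Z\cup S,R_{Z\cup S};U)\le\gamma\operatorname{Ent}(U)+\mathbb E|S|\,\ln(2/\gamma)$.

*Proof.* Order the indices. For a fixed set $z$, the chain rule and independence give

$$I(R_z;U)\le\sum_{\kappa\in z}I(R_\kappa;U,R_{<\kappa}).$$

For $z=Z$, the right side has mean $\gamma I(R;U)$. This proves (i).

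Let $P$ be the law of $(Z\cup S,R_{Z\cup S},U)$, and let $P'$ be the law of $(Z,R_Z,U)$. Let $P''$ be the product of the laws of $(Z,R_Z)$ and $U$.

Given $(R,U,S)$, the set $Z\cup S$ is distributed as $Z$ conditioned to contain $S$. By convexity and data processing,

$$\mathrm{KL}(P\|P')\le\mathbb E|S|\ln(1/\gamma).$$

The ratio $P'/P''$ at $(z,b,u)$ is $\mathbb P(U=u\mid R_z=b)/\mathbb P(U=u)$. Fixing one more fair bit at most doubles a conditional probability. Thus

$$\mathbb E_P\ln(P'/P'')\le I(Z,R_Z;U)+\mathbb E|S|\ln2.$$

The sum of the two left sides is $\mathrm{KL}(P\|P'')$. Since $P''$ is a product law, this is at least the mutual information in (ii). Now apply (i). ∎

### 4.5 The Price of One Threshold

A threshold that usually lies above $Y$, but has little information about $Y$, must usually be large. To stay below $X$ as well, it needs information about the rare small values of $X$.

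**Lemma 8.** Let $X=\min(\lfloor E\rfloor,T')$, where $E$ is exponential with rate $p$ and $T'$ is an integer. Let $Y$ and $\theta$ take values in $\{0,\dots,T'\}$, with $\mathbb P(Y\ge t)\ge e^{-t}$ on this range. Suppose that $0<\lambda\le\min(T',\ln(1/p))$ and

$$5\big(I(\theta;Y)+\mathbb P(Y>\theta)\big)\le e^{-\lambda}.$$

Then

$$I(\theta;X)\ge p\,(\lambda^2/2-2\lambda-1)-\lambda\,\mathbb P(X<\theta).$$

*Proof.* The variational formula for relative entropy gives $I\ge\mathbb Ef-\mathbb E'(e^f-1)$ for every bounded $f$, where $\mathbb E'$ refers to the product of the marginals.

For an integer $0\le t<\lambda$, apply this to $(\theta,Y)$ with $f=-\mathbf 1\{\theta\le t<Y\}$:

$$I(\theta;Y)\ge-\mathbb P(Y>\theta)+(1-e^{-1})\,e^{-t-1}\,\mathbb P(\theta\le t).$$

Since $e/(1-e^{-1})<5$, we obtain $\mathbb P(\theta\le t)\le e^{t-\lambda}$.

Now apply it to $(\theta,X)$ with $f=(\lambda-X)_+\mathbf 1\{\theta\le X\}$. We have

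$$\mathbb E'(e^f-1)\le\sum_{t<\lambda}\mathbb P(X=t)\,\mathbb P(\theta\le t)\,e^{\lambda-t}\le\mathbb P(X<\lambda)\le p(\lambda+1).$$

Moreover $\mathbb Ef\ge\mathbb E(\lambda-E)_+-\lambda\,\mathbb P(X<\theta)$. Finally, since $p\lambda^2\le\lambda^2e^{-\lambda}\le1$,

$$\mathbb E(\lambda-E)_+=\int_0^\lambda(1-e^{-px})\,dx\ge\frac{p\lambda^2}2-\frac{p^2\lambda^3}6\ge\frac{p\lambda^2}2-p\lambda.\qquad∎$$

### 4.6 Summation over Elements

*Proof of Theorem 2(a).* We may assume $C\le m\Phi$. Take $\gamma_j=e^{-2\ell_j}$. For each $j$, cap the entries of $X^*_j$, $Y^*_j$, and $\theta_j$ at $T'=\lceil\ell_j\rceil$. The bounds of Lemma 6 remain valid. Each capped vector $U$ satisfies

$$\gamma_j\operatorname{Ent}(U)\le me^{-2\ell_j}\ln(\ell_j+2)\le me^{-\ell_j}.$$

Let $(X^{(j)},Y^{(j)},\theta^{(j)})$ be the capped entries at an independent uniform component. The entries of $X_j^*$ are independent and identically distributed, and so are those of $Y_j^*$. Hence $m$ times the mutual information at the random component is at most the mutual information between the vectors.

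Apply Lemma 7(i) given $\sigma$, with $U$ the capped $X_j^*$. Together with (7) and $me^{-\ell_j}\le mp_j+1$, this yields

$$m\sum_jI(\theta^{(j)};X^{(j)})\le C\ln2+m+n.\tag{9}$$

Apply Lemma 7(ii) given $\Gamma$, with $S=\Pi_j$ and $U$ the capped $Y_j^*$, which is independent of $\Gamma$. This yields

$$I(\theta^{(j)};Y^{(j)})\le e^{-\ell_j}+(2\ell_j+1)\,c_j/m.$$

Since $a_j$ wins with probability $p_j$, Lemma 6 gives $\mathbb P(Y^{(j)}>\theta^{(j)})\le p_j+4\alpha\le2e^{-\ell_j}$. Put

$$z_j=\frac{c_j}{mp_j},\qquad g_j=\ln\big(15(1+\ell_j)(1+z_j)\big).$$

If $\ell_j>g_j$, Lemma 8 applies with $\lambda=\ell_j-g_j$ and gives

$$I(\theta^{(j)};X^{(j)})\ge p_j\big(\ell_j^2/2-\ell_jg_j-2\ell_j-1\big)-3\alpha T.\tag{10}$$

If $\ell_j\le g_j$, the right side is negative, so (10) holds as well.

By (8), $\sum_jp_jz_j\le\Phi$. Use $\ln x\le\ln y+x/y$ with $x=1+z_j$ and $y=(1+\ell_j)(2+\Phi)$. With (1), we get

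$$\sum_jp_j\ell_jg_j\le H\ln\big(15(2+\Phi)\big)+2\sum_jp_j\ell_j\ln(1+\ell_j)+\frac{1+\Phi}{2+\Phi}=O(\Psi).$$

Substituting (10) into (9) gives $C\ln2\ge m\Phi/2-O(n+m\Psi)$. ∎

*Proof of Theorem 2(b).* Take $\gamma_j=0$ and consider component $1$. If $\Pi_j=\emptyset$, then $\theta_{j1}$ equals $\theta^0$, the $\alpha$-quantile of $X_{j1}$ given $\Gamma$.

Whenever $\theta^0\ge1$, we have $\mathbb P(X_{j1}=0\mid\Gamma)<\alpha$, whereas $\mathbb P(X^*_{j1}=0\mid\Gamma)\ge1/(2n)$. Lemma 5 therefore gives $\mathbb P(\theta^0\ge1)\le4n\alpha$.

The event $\{X^*_{j1}\ge2,\ Y^*_{j1}=1\}$ has probability $e^{-1-1/n}(1-e^{-1+1/n})\ge0.08$. On this event $a_j$ loses, unless the exceptional event of Lemma 5 occurs. By Lemma 6, $\mathbb P(\theta_{j1}\ge1)\ge0.08-5\alpha$. Hence

$$c_j\ge\mathbb P(\Pi_j\ne\emptyset)\ge0.08-5\alpha-4n\alpha\ge1/20,$$

and (8) completes the proof. ∎

## 5 Conclusion

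In a sufficiently large universe, exact signatures with independent components cost $m\Phi/(2\ln2)\pm O(n+m\Psi)$ hash bits, for every choice of weights. This settles the leading constant whenever $\Phi\to\infty$ and $n=o(m\Phi)$. Neither the number of weight levels nor the scale of the weights needs to enter the cost.

Our bounds count hash bits only. We make no claim about the arithmetic cost or practical speed of Algorithm 1, and the exponent in the universe condition is large and has not been optimized. The lower bound uses independence in the sense of (S2), which concerns all bags jointly. It does not cover schemes that only guarantee a binomial match count for each pair of bags. The exact second-order term remains open.
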